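# A SHORT PROOF OF THE FOX–ROLPH THEOREM ON ADAPTIVE MARKOV RENEWAL PROGRAMS

Claude

*Autonomous unpublished manuscript*

Fox and Rolph showed that following the leader, with logarithmically many forced trials, attains the best stationary gain rate of a Markov renewal program, almost surely and in expectation. They assume that a known countable family of stationary policies approaches this rate, that over this family the time and reward until a fixed state is reached have uniformly bounded means and variances, and that mean return times are bounded away from zero. We obtain both conclusions from one second-moment estimate and a count of cycles.

**1. Introduction.** In a Markov renewal program, a model due to Jewell [5], the current state and action determine the joint law of the next state, the duration of the transition, and its reward. Here the state space is countable, the action sets are arbitrary, and the laws are unknown to the controller. Rewards may have either sign. A reward may be paid at either end of its transition or gradually, provided that the amount paid so far lies between zero and the full amount. A stationary policy chooses each action from the current state alone.

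Fox and Rolph [4] gave an adaptive policy which, under the three assumptions of Section 2, earns in the long run the supremum of the stationary gain rates. We give a short proof of their theorem, for the same policy. The idea is to fix a rate $c$ below the optimum and charge $c$ per unit of time. Eventually every leader is in profit at the moment it is chosen. Any overall loss at time $t$ can therefore be blamed on $O(\log t)$ cycles, and each of these costs $O(t^{3/4})$. The estimate that bounds these costs also gives the upper bound on the reward rate and the convergence of expectations.

Following the leader outside a sparse set of forced choices goes back to Robbins [9]. Mallows and Robbins [6] treat the one-state problem in discrete time, and Cowan and Katehakis [1] obtain finer almost sure results for finitely many populations. The only earlier proof of the present theorem that we know is the one in [4], which builds on [6]. We take from it the device of singling out the last free choice of each policy. Replacing a ratio by reward minus $c$ times duration is standard in fractional programming (Dinkelbach [2]) and in renewal optimization (Neely [8]). Martingale comparisons of reward with gain are familiar in adaptive control; see Mandl [7].

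**2. The adaptive policy.** Let $R(t)$ be the reward paid by time $t$. The gain rate $g^\delta$ of a stationary policy $\delta$ is the limit of $t^{-1}E[R(t)]$ when $\delta$ is used throughout, and $g^*$ is the supremum of these rates. We shall prove that under the adaptive policy

$$P\{\lim_{t\to\infty}t^{-1}R(t)=g^*\}=1 \tag{1}$$

and

$$\lim_{t\to\infty}t^{-1}E[R(t)]=g^*. \tag{2}$$

ASSUMPTIONS.

1. A known countable set $\Lambda$ of stationary policies satisfies $\sup_{\lambda\in\Lambda}g^\lambda=g^*$.

2. There is a constant $H$ such that, from every state and under every $\lambda\in\Lambda$, the time and the reward until the next visit to state 1 have means and variances at most $H$ in absolute value.

3. There is a constant $a>0$ such that, under every $\lambda\in\Lambda$, the mean time from state 1 back to state 1 is at least $a$.

These are the assumptions of [4], except that we need the third only at state 1. We take the bound called $H$ there to be common to all states. Section 5 shows that the theorem would otherwise be false.

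The visits to state 1 divide the path into *cycles* $1,2,\dots$. The initial passage to state 1, which may be empty, is called cycle 0. A single policy $D_n\in\Lambda$ is used throughout cycle $n$, and $D_0$ is fixed arbitrarily.

Assign in advance to each $\lambda\in\Lambda$ an infinite set of positive integers, these sets being disjoint and one of them containing 1. If $n$ is assigned to $\lambda$, then cycle $n$ is *forced* and $D_n=\lambda$. The number $s(n)$ of forced cycles among $1,\dots,n$ is required to be $O(\log n)$.

Every other cycle $n\geq1$ is *free*. In a free cycle, $D_n$ is the *leader*: among the policies already forced at least once, it has the largest observed rate. The *observed rate* of a policy is total reward divided by total time over its *record*, the completed cycles in which it was used. It will not matter whether cycle 0 is included in the record. Ties may be broken by any rule that does not look ahead, and a policy whose record has duration zero is ranked last.

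**3. Proof of optimality.** We use the strong law of large numbers for independent, identically distributed variables, and Doob's inequality [3], which states that $E\sup_kX_k^2\leq4\sup_kEX_k^2$ for a martingale $(X_k)$.

Let $U_n$ and $V_n$ be the reward and duration of cycle $n$. Let $\mathscr F_{n-1}$ be the history at its start, including the choice of $D_n$. Put

$$W_n=V_n+\max_k|S_{n,k}|,$$

where $S_{n,k}$ is the reward from the first $k\geq0$ transitions of the cycle, held at $U_n$ once the cycle is over. Thus $W_n$ bounds the duration and the absolute reward of every initial part of the cycle.

The conditional mean of $U_n$ after $k$ transitions is a martingale in $k$. It differs from $S_{n,k}$ by the expected reward still to come in the cycle, hence by at most $H$. Doob's inequality and Assumption 2 therefore give a constant $C$, depending only on $H$, such that

$$E(W_n^2\mid\mathscr F_{n-1})\leq C\qquad(n\geq0). \tag{3}$$

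Let $r^\lambda$ be the mean reward divided by the mean duration of a cycle from state 1 under $\lambda$. Then $|r^\lambda|\leq G$, where $G=H/a$, and

$$M_n=\sum_{i=0}^n\,(U_i-r^{D_i}V_i)\qquad(n\geq0)$$

is a martingale whose $i$th summand is at most $(1+G)W_i$ in absolute value. Finally, let $N(t)=\inf\{n:V_0+\dots+V_n>t\}$ be the index of the cycle in progress at time $t$.

LEMMA. *There is a random variable $K$ with $EK^2<\infty$ such that, for all $t\geq1$ and all $n\leq N(t)$,*

$$N(t)\leq K^2t^{3/2},\qquad W_n\leq Kt^{3/4},\qquad|M_n|\leq Kt^{3/4}.$$

PROOF. Write $N=N(t)$, and note that $\{N\geq n\}\in\mathscr F_{n-1}$. As in the usual proof of the elementary renewal theorem, we truncate the durations, here at $L=2C/a$. Since $\min(V_n,L)\geq V_n-V_n^2/L$, each truncated duration with $n\geq1$ has conditional mean at least $a/2$. Conditioning term by term gives

$$\frac a2\,EN\leq E\sum_{n=1}^{N}\min(V_n,L)\leq t+L,\qquad E\sum_{n=0}^{N}W_n^2\leq C(1+EN).$$

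The martingale $M$ stopped at $N$ has orthogonal increments, so by Doob's inequality

$$E\max_{n\leq N}M_n^2\leq4(1+G)^2\,E\sum_{n=0}^{N}W_n^2.$$

Hence the nondecreasing process

$$Z(t)=N(t)+\sum_{n=0}^{N(t)}W_n^2+\max_{n\leq N(t)}M_n^2$$

has $EZ(t)=O(t)$, and so $K^2=\sum_{j\geq0}2^{-3j/2}Z(2^{j+1})$ has finite mean. If $2^j\leq t<2^{j+1}$, then $Z(t)\leq Z(2^{j+1})\leq K^2t^{3/2}$. □

*The upper bound.* Let $A(t)=\int_0^tr^{D_{N(u)}}\,du$. The completed cycles contribute $M_{N(t)-1}$ to $R(t)-A(t)$, where $M_{-1}=0$. The current cycle contributes at most $(1+G)W_{N(t)}$ in absolute value. By the lemma,

$$|R(t)-A(t)|\leq(2+G)Kt^{3/4}\qquad(t\geq1). \tag{4}$$

So far we have not used the rule by which the $D_n$ are chosen. If they all equal $\lambda$, then $A(t)=r^\lambda t$, so (4) shows that $r^\lambda=g^\lambda$. For the adaptive policy we thus have $A(t)\leq g^*t$ and $|A(t)|\leq Gt$, and (4) yields, with probability 1,

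$$\limsup_{t\to\infty}t^{-1}R(t)\leq g^*,\qquad\sup_{t\geq1}\,t^{-1}|R(t)|\leq G+(2+G)K. \tag{5}$$

*The lower bound.* Fix a rational $c<g^*$ and, by Assumption 1, a policy $\sigma\in\Lambda$ with $g^\sigma>c$. Infinitely many cycles $n\geq1$ use $\sigma$. Each is selected before it begins, and so, given the past, has the law of a cycle from state 1 under $\sigma$. These cycles are therefore independent and identically distributed, and by the strong law the observed rate of $\sigma$ tends to $r^\sigma=g^\sigma$. Hence, with probability 1, there is an $m$ such that the observed rate of the leader exceeds $c$ at the start of every cycle $n>m$.

Call the reward of a cycle minus $c$ times its duration its *profit*. Fix $t\geq1$ and cut cycle $N=N(t)$ short at time $t$, so that $R(t)-ct$ is the total profit of cycles $0,\dots,N$. For each policy chosen freely in one of the cycles $m+1,\dots,N$, mark the last such cycle, and delete the cycles that formed the policy's record when the marked cycle began. Each deleted record had observed rate greater than $c$, and hence positive total profit.

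Every surviving cycle has index at most $m$, or is forced, or is marked. At most $s(N)$ cycles are marked, because a policy must be forced before it can lead. By the lemma, each survivor has profit at least $-(1+|c|)Kt^{3/4}$. Thus

$$R(t)-ct\geq-\bigl(m+1+2s(N(t))\bigr)(1+|c|)Kt^{3/4}. \tag{6}$$

Since $N(t)\leq K^2t^{3/2}$, the right side is $O(t^{3/4}\log t)$ on almost every path. It follows that $\liminf t^{-1}R(t)\geq c$ with probability 1. Letting $c$ increase to $g^*$ through the rationals and using the first part of (5), we obtain (1). The second part of (5) then gives (2) by dominated convergence. This establishes the result of [4].

THEOREM. *For a Markov renewal program as in Section 1 that satisfies Assumptions 1–3, the policy of Section 2 has the properties*

(i) $P\{\lim_{t\to\infty}t^{-1}R(t)=g^*\}=1$,

(ii) $\lim_{t\to\infty}t^{-1}E[R(t)]=g^*$.

**4. Remarks.** The argument in [4] first bounds the average cycle duration above and below by a martingale strong law. It then discards several classes of cycles from both the reward and the time, compares weighted averages of observed rates, passes from the number of cycles to real time, and ends with a separate argument for uniform integrability. Here the lemma and the pathwise inequalities (4) and (6) replace these stages. Profits add, so there are no weights or random denominators to follow. The estimates hold in real time with an integrable constant, so (ii) requires no further work.

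Inequality (4) also settles three points that are passed over in [4]. First, convergence of each observed rate does not by itself bound a weighted average over a growing number of policies. Second, the moment bound used there for uniform integrability is referred to a lemma that makes only almost sure assertions. Third, the reward of the unfinished cycle has to be controlled.

The proof gives a little more than was claimed. Since $EK^2<\infty$, (5) shows that $t^{-1}R(t)\to g^*$ in mean square. It is also enough that $s(n)=O(n^\beta)$ for some $\beta\in(0,1)$. Indeed, the proof of the lemma gives $Z(t)=O(t^{1+\varepsilon})$ almost surely for every $\varepsilon>0$. The surviving cycles then number $O(t^{(1+\varepsilon)\beta})$. By the Cauchy–Schwarz inequality, the sum of their $W_n$ is $O(t^{(1+\varepsilon)(1+\beta)/2})$, which is $o(t)$ for small $\varepsilon$.

**5. Example.** With rewards of both signs, $H$ cannot be allowed to depend on the state. Take one action in each state, transitions of unit duration, and rewards paid on arrival. From state 1, move to state $j\geq2$ with probability $2^{1-j}$ and receive $2^j$. From state $j$, return to state 1 and receive $-2^j$.

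From each state, the time and reward until the next visit to state 1 are constants. Yet $R(2n)=0$, while the variables $R(2n-1)$ are independent and identically distributed with infinite mean. By the Borel–Cantelli lemma, $\limsup t^{-1}R(t)=\infty$ with probability 1, so neither limit in the theorem exists.

This difficulty does not arise if all rewards have the same sign. Then $W_n=V_n+|U_n|$, and the proof needs Assumption 2 only at state 1 and at the initial state.
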